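# Limits of Marginal Smoothing for Permutation Fixed Design Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an additive regression function with $p$ components, each having $l$ bounded derivatives, observed at the $n$ points of a randomly drawn permutation fixed design. Baek and Wehrly (1996) smooth each marginal scatterplot separately. Their mean squared error has order $n^{-2l/(2l+1)}$ even without observation error. We ask how well any estimator of a component can do from its own scatterplot. For fixed $p$ and $l$ and no observation error, the answer changes near $p=l$. If $p\le l$, a nonlinear estimator attains the parametric rate $1/n$. If $p\ge l+7$, no such estimator improves on the kernel rate, even when the other components are known linear functions. The rate $1/n$ is optimal at every interior point other than $1/2$ once $p$ exceeds an absolute constant. The results extend to polynomially small Gaussian errors. The six intermediate values of $p$ remain open.

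**Key Words:** Fixed design additive model; Latin hypercube; Minimax lower bound; Sums of random permutations.

## 1. INTRODUCTION

Suppose that a response $Y$ is observed at $n$ settings of $p$ controlled variables and has the additive mean $m(x)=\sum_{j=1}^p f_j(x_j)$. When the components have $l$ bounded derivatives and the error variance $\sigma^2>0$ is fixed, the optimal mean squared error (MSE) has the univariate order $n^{-2l/(2l+1)}$ (Stone 1985).

Baek and Wehrly (1996) reached this order by a simple procedure. Each variable runs through the levels $1/n,\dots,n/n$ in an independent random order. This permutation fixed design is a Latin hypercube (McKay, Beckman and Conover 1979) with fixed levels. The function $f_j$ is then estimated by smoothing the scatterplot of $Y$ against $X_j$. We call any estimator of $f_j$ that uses only this scatterplot *marginal*.

In the scatterplot the other components act as noise. The variance of the kernel estimator is asymptotically proportional to $\sigma^2+\sum_{k\ne j}\int f_k^2$, so its rate does not improve when $\sigma=0$, as in a deterministic computer experiment. Backfitting removes the extra term by using all coordinates of the design (see Mammen, Linton and Nielsen 1999 for random designs). We ask whether a marginal estimator can remove it.

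The answer depends on $p-l$. The sum of the other components takes at most $n^{p-1}$ values, and smoothness allows them to be learned to a precision of about $n^{-l}$. When $p\le l$ they occupy a small part of the line, and we use this to obtain the rate $1/n$ for $\sigma=0$. When $p\ge l+7$ we construct linear components that hide $f_j$ as effectively as independent noise does.

The lower bound requires showing that sums of permutations are nearly independent, at all $n$ rows and without added noise. Two lines of work are closest to this.

- Han and Niles-Weed (2024) prove approximate independence for one permutation observed through a noisy channel. Their bounds deteriorate as the noise vanishes.
- Eberhard, Manners and Mrazović (2019) and Eberhard (2017) study sums of permutations in an abelian group of order $n$, where such sums are nearly uniform on a coset. See also Bhaumik et al. (2026).

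An observer of a real response sees the whole sum, including its carries and its fractional part, and Propositions 1–3 below address this. A related statistical effect was found by Durot and Mukherjee (2024): under vanishing noise, shuffled monotone regression is easier than unlinked regression. We know of no earlier result on a transition in $p-l$ for marginal estimators.

Section 2 defines the estimator and states the rates. Section 3 gives the examples behind the lower bounds. Section 4 lists what remains open, and the proofs are in the Appendix.

## 2. MARGINAL ESTIMATION IN THE PERMUTATION FIXED DESIGN

Write $[n]=\{1,\dots,n\}$ and order the rows by the first variable. The model is

$$Y_i=f_1(i/n)+\sum_{j=2}^p f_j(\pi_j(i)/n)+\varepsilon_i,\qquad i\in[n]. \tag{2.1}$$

Fix integers $p\ge2$ and $l\ge1$ and a number $L>0$. We assume the following.

(A1) The $\pi_j$ are independent uniform permutations of $[n]$.

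(A2) Each $f_j$ lies in the class $\mathcal F$ of $f\in C^l[0,1]$ with $\max_{0\le k\le l}\|f^{(k)}\|_\infty\le L$ and $\int_0^1f=0$.

(A3) The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the permutations. The level $\sigma\in[0,1]$ is known and may depend on $n$.

A marginal estimator of $f_1$ is a possibly randomized function of $(Y_1,\dots,Y_n)$. Define

$$R_n(x)=\inf_{\hat f_1\text{ marginal}}\ \sup_{f_1,\dots,f_p\in\mathcal F}E\{\hat f_1(x)-f_1(x)\}^2 .$$

As in Baek and Wehrly (1996), the expectation includes the permutations. All statements are for sufficiently large $n$. Positive constants $c,C$ may depend on fixed parameters, but not on $n$ or $\sigma$. We write TV for total variation distance, KL for relative entropy, and $\nu+t$ for the translate of a law $\nu$.

We now construct the estimator. Fix $0<\gamma\le1/10$ and put

$$\eta=n^{-\gamma},\qquad w=\lceil\eta^{-6}\rceil,\qquad \delta=C_0\eta^{-1}\{\sigma+(w/n)^l\}.$$

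Cut $[n]$ into windows $I$ of between $w$ and $2w$ consecutive rows. Let $\mathcal F'$ be defined like $\mathcal F$, with bound $3L$ and no centering. Take $C_0\ge1$ large. By rounding Taylor coefficients, the restrictions of $\mathcal F$ to $\{i/n:i\in I\}$ contain an $\eta\delta$-net $\mathcal F_I$, in the maximum norm, with at most $n^C$ elements. The same holds for $\mathcal F'$, with nets $\mathcal F'_I$.

Let $\mathcal G=\prod_I\mathcal F_I\subset[-L,L]^n$. Let $\mathcal N$ be the set of laws of $\sum_{j=2}^pg_j(U_j)+\delta\zeta$ with $g_j\in\mathcal G$. Here the $U_j$ are uniform on $[n]$, $\zeta$ is uniform on $[0,1]$, and all are independent. Put $Z_i=Y_i+\delta\zeta_i$, using independent copies of $\zeta$.

We select among densities by the method of Yatracos (1985). For a set $I$ of rows and a finite family of arrays $F=(F_i)_{i\in I}$ of densities, define

$$\operatorname{score}(F)=\max_G\Big|\frac1{|I|}\sum_{i\in I}\{1(Z_i\in A_i^{FG})-F_i(A_i^{FG})\}\Big|,\qquad A_i^{FG}=\{F_i>G_i\},$$

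where $G$ runs over the family.

*Step 1.* Let $I_0$ consist of the multiples of $\lceil\eta^{-3}\rceil$ in $[n]$. Minimize the score over the arrays $(\nu+g_i)_{i\in I_0}$ with $\nu\in\mathcal N$ and $g\in\mathcal G$. Call a minimizer $(\hat\nu,\hat g)$.

*Step 2.* In each window, score the arrays $(\hat\nu+g_i)_{i\in I\setminus I_0}$ with $g\in\mathcal F'_I$. Give $f\in\mathcal F'$ the score of its nearest net point. Choose $\tilde f\in\mathcal F'$ to minimize the largest score over the windows. This is a finite search.

*Step 3.* With $S=\lfloor n/(2l)\rfloor$, put

$$\hat f_1\Big(\frac in\Big)=\tilde f\Big(\frac in\Big)+\frac1S\sum_{s=1}^S\sum_{k=1}^l(-1)^{k+1}\binom lk\Big\{Y_{i\pm ks}-\tilde f\Big(\frac{i\pm ks}n\Big)\Big\}. \tag{2.2}$$

Use the plus sign for $i\le n/2$ and the minus sign otherwise. At other points, use Lagrange interpolation from the $l$ nearest levels.

**Theorem 1.** Assume (A1)–(A3) and let $\epsilon>0$. If $\gamma$ is small enough, then, uniformly over $x\in[0,1]$ and the components,

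$$E\{\hat f_1(x)-f_1(x)\}^2\le C\{n^{-1}+n^{2(p-1)+\epsilon}(\sigma+n^{-l})^2\}.$$

Normality is not needed for this theorem: independent centered errors with variance at most $\sigma^2$ suffice.

**Theorem 2.** Assume (A1)–(A3), $p\ge8$ and $x\in(0,1)$. Put $\kappa=\min\{1,\,n^{p-8}\max(n^{1-l},\sigma)\}$. Then

$$R_n(x)\ge c(\kappa^2/n)^{2l/(2l+1)}.$$

**Theorem 3.** Assume (A1)–(A3), $p\ge p_0=4033$, and $x\in(0,1)\setminus\{1/2\}$. Then $R_n(x)\ge c/n$, however large $l$ is.

Both lower bounds hold with $f_2,\dots,f_p$ equal to known linear functions whose slopes may depend on $n$ and $\sigma$.

**Corollary 1.** Assume (A1)–(A3) with $\sigma=n^{-s}$, where $0\le s\le\infty$ and $s=\infty$ means $\sigma=0$. Let $x\in(0,1)$.

(i) If $p\le\min(l,s)$, then $R_n(x)\le C/n$. If also $p\ge p_0$ and $x\ne1/2$, then $R_n(x)\asymp1/n$.

(ii) If $p\ge\min(l+7,s+8)$, then $R_n(x)\asymp n^{-2l/(2l+1)}$.

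The same orders hold for the minimax value of $\sup_{x\in[0,1]^p}\operatorname{MSE}(\hat m(x))$ over estimators $\hat m=\sum_j\hat f_j$ in which each $\hat f_j$ is marginal.

Part (i) separates the permutation design from independent sampling. Suppose the design points are independent and uniform, and $p\ge4$. Take $f_2,f_3,f_4$ linear with a fixed nonzero slope. The scatterplot is then a regression sample with independent errors of bounded Fisher information. The usual two-point argument gives the lower bound $cn^{-2l/(2l+1)}$ for every $l$, even when $\sigma=0$.

## 3. LEAST FAVORABLE EXAMPLES

We regard permutations as vectors in $\mathbb Z^n$. All permutations below are independent and uniform.

**Proposition 1.** Let $P$ be the law of the sum of six permutations, and let $\mu$ be the law of one coordinate. For every $\epsilon>0$ there are laws $\tilde P$ with

$$\operatorname{TV}(P,\tilde P)\to0,\qquad \operatorname{KL}(\tilde P\,\|\,\mu^{\otimes n})\le Cn^\epsilon .$$

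**Proposition 2.** For each $J\ge1$ there is an integer $K$ with the following property. Suppose the integers $B_1,\dots,B_J$ satisfy $n\le KB_j\le n+O(1)$. For permutations $\rho_0,\dots,\rho_J$, the law of

$$\big((\rho_0+\rho_j)\bmod B_j\big)_{1\le j\le J}$$

has relative entropy $O(\log n)$ from the uniform law on $\prod_j\mathbb Z_{B_j}^n$.

For Theorem 2, take $J=p-8$ and

$$B_j=1+J!\,\{\lceil n/(KJ!)\rceil+j\},\qquad M=\prod_{j=1}^JB_j\asymp n^J .$$

These moduli are pairwise coprime. Indeed, a prime dividing two of them would divide $J!(j-j')$, hence $J!$, which is impossible.

Put $a=c_0\kappa/n$ with $c_0$ small. Let $f_2,\dots,f_p$ be centered linear functions. Six have slope $an$, the next $J$ have slopes $an/B_j$, and the last has slope $an\sum_j1/B_j$. Up to a known constant, their contribution to the data is

$$a(W+V),\qquad V=\sum_{j=1}^J\frac{\rho_0+\rho_j}{B_j}, \tag{3.1}$$

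where $W$ is a sum of six permutations. If $J=0$, then $M=1$ and $V=0$.

The coordinates of $V$ are bounded by a constant. By the Chinese remainder theorem and Proposition 2, $V\bmod1$ has relative entropy $O(\log n)$ from the uniform law on $(M^{-1}\mathbb Z/\mathbb Z)^n$. Thus $V$ hides the fractional part of a signal with values in $M^{-1}\mathbb Z$. The vector $W$ hides the integer part and the carries.

Theorem 3 compares only two functions, so it needs a finer estimate.

**Proposition 3.** Let $Q$ be the law of the sum of $576$ permutations. If $v\in\mathbb Z^n$ satisfies $v_n=0$ and $v_{n-i}=-v_i$ for $i<n$, then

$$\sum_y\big\{\sqrt{Q(y)}-\sqrt{Q(y-v)}\big\}^2\le C\|v\|_2^2/n^2 .$$

Seven such sums, placed at different scales, hide a cubic polynomial of size $n^{-1/2}$ digit by digit.

## 4. CONCLUDING REMARKS

Without observation error, the rate of Baek and Wehrly is optimal among marginal estimators when $p\ge l+7$, and it can be improved to $1/n$ when $p\le l$. We have not determined the rate for $l+1\le p\le l+6$. Nor have we shown that $1/n$ is optimal for $p<p_0$, and we made no effort to reduce $p_0$.

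The estimator of Theorem 1 uses an exhaustive search, and we do not claim that it is practical. The lower bounds concern marginal estimators only. They do not restrict procedures that see the whole design.

## 5. APPENDIX: PROOFS

**Proof of Theorem 1.**

Put $q=p-1$. Every $\nu\in\mathcal N$ is supported on a set of Lebesgue measure at most $n^q\delta$ and satisfies $\operatorname{TV}(\nu,\nu+t)\le|t|/\delta$. Let $P_i$ be the law of $Z_i$. Since $E|\varepsilon_i|\le\eta\delta$, there are $\nu^*\in\mathcal N$ and $g^*\in\mathcal G$ with

$$|g_i^*-f_1(i/n)|\le\eta\delta,\qquad \operatorname{TV}(P_i,\nu^*+g_i^*)\le(p+1)\eta\qquad\text{for all }i .$$

*Selection.* Let $\mathcal E$ be the event that every empirical frequency in Steps 1 and 2 is within $\eta$ of the corresponding average of $P_i(A_i^{FG})$.

The levels in $I_0$ have density at most $\exp(C\eta^3|I_0|)$ with respect to sampling with replacement. Given everything in the rows $I_0$, the levels in $I\setminus I_0$ have density at most $\exp(C\eta^3w)$, because $|I_0|+2w\le2\eta^3n$. Under sampling with replacement, Hoeffding's inequality bounds each deviation probability by $2\exp(-2\eta^2N)$, where $N$ is the number of rows used. The logarithms of the family sizes are $O(\eta^6n\log n)$ in Step 1 and $O(\log n)$ in Step 2. A union bound gives $\Pr(\mathcal E^c)\le1/n$.

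Let $d(F)$ be the average of $\operatorname{TV}(F_i,P_i)$. On $\mathcal E$, any two arrays in the same family satisfy

$$\operatorname{score}(F)\le d(F)+\eta,\qquad d(F)\le\operatorname{score}(F)+\eta+2d(G). \tag{5.1}$$

The second inequality uses $\operatorname{TV}(F_i,G_i)=(F_i-G_i)(A_i^{FG})$.

Work on $\mathcal E$. By (5.1), some $i\in I_0$ has $\operatorname{TV}(\hat\nu+\hat g_i,\nu^*+g^*_i)\le C\eta$. Put $t_*=\hat g_i-g_i^*$, so that $|t_*|\le2L$. Then $f_1+t_*\in\mathcal F'$, and

$$\operatorname{TV}\{P_i,\hat\nu+f_1(i/n)+t_*\}\le C\eta\qquad\text{for all }i .$$

Define $u_i=\tilde f(i/n)-f_1(i/n)-t_*$ and $\|t\|=\operatorname{TV}(\hat\nu,\hat\nu+t)$. The function $\|\cdot\|$ is even, subadditive and at most one. Apply (5.1) in each window, and note that $I_0$ occupies a fraction $O(\eta^3)$ of it. The average of $\|u_i\|$ over any $w$ consecutive rows is then at most $C\eta$.

*Differences.* Write $\Delta_su_i=u_{i+s}-u_i$. Consider $v=\Delta_{s_1}\cdots\Delta_{s_l}u$, with positive steps of total at most $n/2$. On any $w$ consecutive indices at which $v$ is defined, the following hold with constants $C_1,C_2\ge1$.

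(a) At least half of the indices have $\|v_i\|\le C_1\eta$.

(b) If $\varrho\ge\eta\delta$ and $|v_i|\le\varrho$ at half of the indices, then $|v_i|\le C_2\varrho$ at all of them.

Statement (a) follows from subadditivity. For (b), $v$ is within $C(w/n)^l\le C\eta\delta$ of a polynomial of degree less than $l$. Interpolate this polynomial at $l$ of the given indices, chosen at least $cw$ apart. Enlarge $C_2$ so that also $|\Delta_1^lu_i|\le C_2\eta\delta$.

*A gap.* Put $\varrho_j=(2C_2)^j\eta\delta$. Let $k=O(\log n)$ be the least index with $\varrho_k\ge4n^q\delta$. We claim that for some $j<k$,

$$\|t\|>C_1\eta\qquad\text{whenever }\varrho_j<|t|\le\varrho_{j+1}. \tag{5.2}$$

Otherwise choose $t_j\in(\varrho_j,\varrho_{j+1}]$ with $\|t_j\|\le C_1\eta$ for each $j<k$. By greedy subtraction, every $t\in[0,\varrho_k]$ is a sum of at most $(2C_2)^2$ copies of each $t_j$ and a remainder in $[0,\varrho_1]$. Hence $\|t\|\le C\eta\log n\le1/2$. So $\hat\nu+t$ gives mass at least $1/2$ to the support of $\hat\nu$. Integrating over $t\in[0,\varrho_k]$ shows that this support has measure at least $2n^q\delta$, a contradiction.

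Fix $j$ as in (5.2). We show by induction on $s_1+\dots+s_l$ that $\max_i|v_i|\le C_2\varrho_j$. This holds when all steps equal one. If some step $s$ exceeds one, write $\Delta_s$ as $\Delta_{s-1}$ plus a shift of $\Delta_1$. The induction hypothesis gives $|v_i|\le2C_2\varrho_j=\varrho_{j+1}$. By (a) and (5.2), $|v_i|\le\varrho_j$ at half of any $w$ consecutive indices. Now (b) completes the induction. In particular,

$$|\Delta_s^lu_i|\le Cn^q\delta\qquad(s\le S).$$

*The risk.* The error of (2.2) is the sum of two terms. The first is an average of $l$th differences of $\tilde f-f_1$. It is $O(n^q\delta)$ on $\mathcal E$ and is always bounded.

The second is $\sum_ka_k\{Y_k-f_1(k/n)\}$, with deterministic weights satisfying $|a_k|\le C/S$ and $\sum_ka_k=1$. Its mean is $O(1/n)$, because the components are centered. Its variance is at most $C\sum_ka_k^2\le C/S$, by the variance formula for sampling without replacement.

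Interpolation has bounded weights and adds a bias $O(n^{-l})$. The MSE is therefore at most $C(n^{-1}+n^{2q}\delta^2)$. Finally, $\delta\le Cn^{(6l+1)\gamma}(\sigma+n^{-l})$. ∎

The propositions need four lemmas. The first uses the sequential chi-squared method (compare Dai, Hoang and Tessaro 2017).

**Lemma 1.** Let $W$ be a sum of $r$ permutations, with $r$ fixed. Partition the rows into an ordered list of groups of bounded size. Compare the law of the group totals of $W$ with their law when all levels are drawn independently. The relative entropy is at most

$$\sum_{\text{groups}}\log(1+C/k+Cn/k^{rb}),$$

where $b$ is the size of the group and $k$ counts the rows in it and in later groups. In particular, for $r\ge2$ and single rows it is $O(n^{1/r})$.

*Proof.* By the chain rule and convexity, we may condition on all levels used in earlier groups. The remaining levels form $r$ independent uniform $k$-subsets. Let $T,T'$ be two conditionally independent draws of the next total. Put $h=rb$, and let $\mu_h$ be the law of a sum of $h$ independent uniform variables on $[n]$. By Jensen's inequality, the contribution of the group is at most

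$$\log\sum_y\Pr(T=T'=y)/\mu_h(y).$$

The two draws share some entry with probability at most $C/k$. They share all entries with probability at most $C/k^h$. Given the pattern of sharing, the distinct entries have density at most $1+C/n$ with respect to independent uniform variables.

For independent variables the displayed sum equals one if nothing is shared. It is at most $hn$ if everything is shared. In the other cases it is at most $h$, because $T'$ contains a fresh summand and so $\Pr(T=T'=y)\le\mu_h(y)/n$. ∎

**Lemma 2.** Fix $r,b\ge2$. Let $A_i,A_i'$, $i\in[b]$, be independent, each a sum of $r$ independent uniform variables on $[n]$. Let $\tau$ be a uniform permutation of $[b]$, and put $y_i=A_i+A_i'$ and $y_i^*=A_i+A'_{\tau(i)}$. Define

$$\Gamma H(y)=E\{H(y^*)\mid y\},\qquad \Pi H=E\Big\{H(y)\,\Big|\sum_iy_i\Big\}.$$

Then $\|\Gamma-\Pi\|_{L^2\to L^2}\le\beta$ for some $\beta<1$ independent of $n$.

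*Proof.* The operator $\Gamma$ is a reversible Markov kernel that preserves $s=\sum_iy_i$. We bound its nontrivial eigenvalues for each $s$. Subtract constants so that $0\le A_i,A_i'\le r(n-1)$. By reflection, assume $s\le br(n-1)$.

If $a$ is at distance $d$ from the nearer end of its range, then $\Pr(A_i=a)\asymp n^{-r}(1+d)^{r-1}$. This follows from the binomial formula for $d<n$, and from unimodality and the bound $1/n$ otherwise. Let $e_i$ be the distance of $y_i$ from the nearer end of its range. Then $|A_i'-y_i/2|\le e_i/2$ always, and

$$\Pr(A_i'=a\mid y)\ge c/(1+e_i)\qquad\text{for integers $a$ with }|a-y_i/2|\le e_i/4. \tag{5.3}$$

Hence, for fixed $0<\vartheta\le1/4$, we have $|A_i'-y_i/2|\le\vartheta s+2$ with probability at least $c\vartheta$.

Put $\alpha=1/(32b^2)$. Let $\mathcal C$ be the set of states with $\max_i|y_i-s/b|\le2\alpha s$. Read indices cyclically. A fixed number $k$ of iterations of $y_i\mapsto(y_i+y_{i+1})/2$ brings every coordinate within $\alpha s$ of $s/b$. With probability bounded below, a step of the chain uses $\tau(i)=i+1$ and follows this map to within $2(\vartheta s+2)$. Choose $\vartheta$ small and then $s_0$ large. For $s\ge s_0$, the chain is in $\mathcal C$ after $k$ steps with probability at least $c$.

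Now let $y,y^*\in\mathcal C$. With the same $\tau$, the move from $y$ to $y^*$ occurs if $A'_{i+1}-A_i'=y_i^*-y_i$ for all $i$. Each of the at least $\alpha s$ integers $A_1'$ within $\alpha s$ of $s/(2b)$ determines a solution. That solution satisfies

$$|A_i'-y_i/2|\le4b\alpha s=s/(8b)\le e_i/4 .$$

By (5.3), the move has probability at least $cs^{1-b}$. Since $|\mathcal C|\ge cs^{b-1}$, we get $\Gamma^{k+1}(y,\cdot)\ge c\operatorname{Unif}(\mathcal C)$ from every state. This gives a uniform spectral gap for $s\ge s_0$.

For $s<s_0<n$, the chain does not depend on $n$. It can stay in place, and it can move one unit from any positive coordinate to any other coordinate. These finitely many chains therefore also have a gap. ∎

Next let $P$ be the law of a sum of $2r$ permutations, with coordinate law $\mu$. Form $\lfloor n/b\rfloor$ disjoint blocks of $b$ rows. Let $\Pi_g$ resample block $g$ from $\mu^{\otimes b}$ conditioned on its total. On densities with respect to $\mu^{\otimes n}$, the $\Pi_g$ are commuting orthogonal projections. Write $\|\cdot\|_1$ for the $\ell^1$ norm of a signed measure.

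The last step of the next proof applies Markov's polynomial inequality to a noise operator, as in Filmus et al. (2016).

**Lemma 3.** Fix $r,b\ge2$ and let $\Lambda\ge1$. There is a signed measure $P^\flat$, symmetric in the blocks, with $\|P-P^\flat\|_1\le Cn^{1/r}/\Lambda$ and

$$\Big\|\frac d{dt}\prod_{g\in S}\{1-t(1-\Pi_g)\}P^\flat\Big\|_1\le C\Lambda^2 \tag{5.4}$$

for every set $S$ of blocks and $0\le t\le1$.

*Proof.* Split the sum as $A+A'$, with $r$ permutations in each half. Let $F_0$ be the density of $A$ with respect to the product of its marginals. By Lemma 1,

$$\Pr\{\log F_0(A)>\Lambda\}\le(1+E\log F_0(A))/\Lambda\le Cn^{1/r}/\Lambda .$$

Put $F_1=F_0\,1(F_0\le e^\Lambda)$. From now on, expectations and inner products refer to the reference law under which all coordinates of $A$ and $A'$ are independent. Define

$$F(y)=E\{F_1(A)F_1(A')\mid A+A'=y\}.$$

The measure with density $F$ is dominated by $P$ and is within $Cn^{1/r}/\Lambda$ of it.

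Decompose $F$ orthogonally as $\sum_TF_T$, where $F_T=\prod_{g\in T}(1-\Pi_g)\prod_{g\notin T}\Pi_gF$. Let $H=\sum_{|T|>d}F_T$. Let Sym be the orthogonal projection that averages over permutations of $A'$ within each block. The function $F_1(A)F_1(A')$ is fixed by Sym and has $L^2$ norm at most $e^\Lambda$. Writing $\Gamma_g$ for the operator of Lemma 2 in block $g$, we obtain

$$\|H\|_2^2=\langle H,F\rangle\le e^\Lambda\|\operatorname{Sym}H(A+A')\|_2=e^\Lambda\Big\langle H,\prod_g\Gamma_gH\Big\rangle^{1/2}\le e^\Lambda\beta^{d/2}\|H\|_2 .$$

Choose $d=O(\Lambda)$ so that $\|H\|_2\le e^{-\Lambda}$, and let $P^\flat$ have density $F-H$. This gives the approximation bound and $\|P^\flat\|_1\le2$.

The expression differentiated in (5.4) is a polynomial in $t$ of degree at most $d$. Its norm is at most two on $[0,1]$, because the operators are then Markov kernels. Apply Markov's polynomial inequality to each linear functional of norm one. The derivative has norm at most $4d^2$. ∎

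The last lemma is a discrete form of Glaeser's (1963) inequality. Here $\Delta$ is the forward difference.

**Lemma 4.** Let $\phi\ge0$ be finitely supported on $\mathbb Z$, and put $H(y)=\max_{|y'-y|\le n}|\Delta^2\phi(y')|$. Then

$$\{\Delta\sqrt\phi\,(y)\}^2\le C\{\phi(y)/n^2+H(y)\}, \tag{5.5}$$

$$\sum_y\{\Delta\sqrt\phi\,(y)\}^2\le C\{n^{-2}\|\phi\|_1+\|\Delta^2\phi\|_1+n\|\Delta^3\phi\|_1\}. \tag{5.6}$$

*Proof.* For $1\le k\le n$ we have $0\le\phi(y\pm k)\le\phi(y)\pm k\Delta\phi(y)+k^2H(y)$. Hence $|\Delta\phi|\le\phi/k+kH$.

If $\phi\le H$, take $k=1$ and use $(\Delta\sqrt\phi)^2\le|\Delta\phi|$. Otherwise take $k=\min(n,\lceil\sqrt{\phi/H}\rceil)$ and use $|\Delta\sqrt\phi|\le|\Delta\phi|/\sqrt\phi$. This proves (5.5).

For (5.6), bound $H(y)$ by the average of $|\Delta^2\phi|$ plus the sum of $|\Delta^3\phi|$ over $[y-n,y+n]$. Then sum over $y$. ∎

**Proof of Proposition 1.**

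Apply Lemma 3 with $r=3$, $\Lambda=n^{1/3}\log n$, and $b\ge2$ such that $1/(6b)\le\epsilon$. Put $t=n^{-3/4}$ and

$$\tilde P=\prod_g\{1-t(1-\Pi_g)\}P .$$

Then $\|P-\tilde P\|_1\le C/\log n+C\Lambda^2t\to0$.

The law $\tilde P$ is the average of $\prod_{g\in S}\Pi_gP$, where $S$ contains each block independently with probability $t$. For fixed $S$, the relative entropy from $\mu^{\otimes n}$ equals that of the single rows outside $S$ together with the block totals in $S$. Apply Lemma 1 with the blocks of $S$ listed last. If $|S|\ge n^{1/5}$, the bound is at most

$$\sum_{n^{1/5}\le k\le n}\Big(\frac Ck+\frac{Cn}{k^6}\Big)+\sum_{k\le n}\log\Big(1+\frac Ck+\frac{Cn}{k^{6b}}\Big)\le Cn^{1/(6b)} .$$

The event $|S|<n^{1/5}$ has probability at most $\exp(-cn^{1/4})$, and on it the bound is $O(n^{1/6})$. Convexity of relative entropy completes the proof. ∎

**Proof of Proposition 2.**

The division of frequencies into nearly constant ones and those with large orbits follows Eberhard, Manners and Mrazović (2019). Sharing one summand among several sums is a device familiar in cryptography (Iwata 2006).

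Put $h=J+1$. Let $G_j$ be the density, with respect to the uniform law on $\mathbb Z_{B_j}^n$, of the difference of two permutations. Bound relative entropy by the logarithm of the normalized collision probability, and apply Hölder's inequality:

$$e^{\operatorname{KL}}\le E\prod_jG_j(\rho_0-\rho_0')\le\prod_j\big(E_{\rm unif}\,G_j^h\big)^{1/J}.$$

It suffices to show $E_{\rm unif}G^h\le n^C$ for a single modulus $B$.

We may assume $n=KB$. Indeed, a permutation of $[KB]$ fixes all points above $n$ with probability at least $n^{-C}$. So $G(y)\le n^CG'(y,0)$, where $G'$ is the corresponding density for $[KB]$. The additional coordinates cost one more factor $n^C$.

For $\alpha\in\mathbb Z_B^n$, put $\varphi(\alpha)=|E\exp(2\pi\mathrm i\langle\alpha,\rho_0\rangle/B)|^2$. This function is invariant under permuting coordinates and under adding constant vectors. Fourier inversion gives

$$E_{\rm unif}G^h=\sum_{\alpha^1+\dots+\alpha^h=0}\ \prod_{j=1}^h\varphi(\alpha^j),\qquad \sum_\alpha\varphi(\alpha)=\frac{B^n(K!)^B}{n!}\le(e\sqrt K)^B. \tag{5.7}$$

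*Sparse frequencies.* Let $\Phi_d$ be the sum of $\varphi$ over vectors with exactly $d$ nonzero coordinates. For $K\ge8$ and $1\le d\le n/8$ we claim that

$$\Phi_d\le(n+1)^2\{C_3(d+B)/d\}^{d/2}, \tag{5.8}$$

with an absolute constant $C_3\ge1$.

We use Theorem 3.4(i) of Zacharovas and Hwang (2010), which for the binomial law states that

$$\chi^2\{\operatorname{Bin}(K,z)\,\|\operatorname{Poi}(Kz)\}\le2(\sqrt e-1)^2z^2/(1-z)^3 .$$

The right side is at most $7z^2$ for $z\le1/2$.

Let $Q_k$ be one plus the $\chi^2$ divergence of the first $k$ residues of $\rho_0$ from the uniform law. By sufficiency, it is also one plus the divergence between the hypergeometric and multinomial laws of the residue counts. With $z=k/n\le1/2$, these laws arise by conditioning $B$ independent $\operatorname{Bin}(K,z)$ variables, or $\operatorname{Poi}(Kz)$ variables, to have total $k$. Since $k$ is the mode of $\operatorname{Bin}(n,z)$,

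$$(1+7z^2)^B\ge\frac{\Pr\{\operatorname{Bin}(n,z)=k\}^2}{\Pr\{\operatorname{Poi}(k)=k\}}\,Q_k\ge\frac{Q_k}{(n+1)^2}.$$

Parseval's identity gives $Q_k\ge\Phi_d\binom kd/\binom nd$. For $d\le k\le n/2$ we conclude that

$$\Phi_d\le(n+1)^2(en/k)^d\exp(7Bk^2/n^2).$$

The choice $k=\lceil(n/4)\sqrt{d/(d+B)}\,\rceil$ is in this range and proves (5.8).

*Large orbits.* Put $\vartheta=1/(16C_3h^2)$. Choose $K\ge16C_3h$ so large that $(h/K)\log(e\sqrt K)\le\vartheta\log2$. Call $\alpha$ *flat* if all but at most $\vartheta n$ of its coordinates are equal.

If $\alpha$ is not flat, its values can be divided into two classes, each occupying at least $\vartheta n$ coordinates. Its orbit then has at least $2^{\vartheta n}$ elements, so $\varphi(\alpha)\le(e\sqrt K)^B2^{-\vartheta n}$. In the first sum of (5.7), any one vector is determined by the others. The terms containing a vector that is not flat therefore contribute at most

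$$h(e\sqrt K)^{hB}2^{-\vartheta n}\le h .$$

*Flat frequencies.* If all $h$ vectors are flat, their dominant values sum to zero, because $h\vartheta<1$. Subtract these values, at the cost of a factor $B^h$. The supports now have sizes $d_j\le\vartheta n$. Every point of their union lies in at least two of them.

Put $s=\sum_jd_j\le n/2$. Expose independent uniform sets of these sizes one element at a time. Each element repeats an earlier one with conditional probability at most $2s/n$, and at least $s/2$ repeats are required. The probability of this is at most $(8s/n)^{s/2}$.

By symmetry of $\varphi$, by (5.8), and by $\prod_j(s/d_j)^{d_j}\le h^s$, the contribution of the given sizes is at most

$$(8s/n)^{s/2}\prod_j\Phi_{d_j}\le(n+1)^{2h}\{8C_3h(s+B)/n\}^{s/2}\le(n+1)^{2h}.$$

Factors with $d_j=0$ are read as one. There are at most $(n+1)^h$ choices of sizes, so $E_{\rm unif}G^h\le n^C$. ∎

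**Proof of Proposition 3.**

Apply Lemma 3 with $r=8$, $b=2$ and $\Lambda=n^{5/24}$. Thus $P$ is the law of a sum of sixteen permutations. Put $D_g=(1-\Pi_g)P^\flat$.

By (5.4) at $t=0$, we have $\|\sum_g\pm D_g\|_1\le C\Lambda^2$ for every choice of signs. Khintchine's inequality gives $\|(\sum_gD_g^2)^{1/2}\|_1\le C\Lambda^2$. By the Cauchy–Schwarz inequality and symmetry, $\|D_1\|_1\le C\Lambda^2/\sqrt n$. Hence

$$P=\Pi_1P+E_0,\qquad\|E_0\|_1\le Cn^{-1/12}.$$

Take the first block to be $\{1,2\}$, and let $\Delta$ be the difference in the direction $(1,-1,0,\dots,0)$. Under $P$, the total of this block has law at most $2\mu*\mu$. Therefore

$$\|\Delta\Pi_1P\|_1\le2\|\Delta(\mu\otimes\mu)\|_1\le C/n .$$

In the expansion of $P^{*12}$, every term except $E_0^{*12}$ contains a factor $\Pi_1P$. It follows that $\|\Delta P^{*12}\|_1\le C/n$.

We now use three copies, as Bobkov, Chistyakov and Götze (2014) do to pass from bounded variation to finite Fisher information. Since $Q=P^{*36}$, we have $\|\Delta^jQ\|_1\le Cn^{-j}$ for $j\le3$. Summing (5.6) over all lines in the chosen direction gives $\|\Delta\sqrt Q\|_2^2\le C/n^2$.

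The squared modulus of the Fourier transform of $\sqrt Q$ is an exchangeable probability density on the torus. Let $\Omega$ have this density. The sum in the proposition equals $2E(1-\cos\langle\Omega,v\rangle)$. Averaging over the interchanges $i\leftrightarrow n-i$ turns this into

$$2E\Big[1-\prod_{i<n/2}\cos\{v_i(\Omega_i-\Omega_{n-i})\}\Big]\le\sum_{i<n/2}v_i^2\cdot2E\{1-\cos(\Omega_1-\Omega_2)\}.$$

Here we used $1-\prod_ic_i\le\sum_i(1-c_i)$ for $|c_i|\le1$, and $1-\cos kt\le k^2(1-\cos t)$ for integers $k$. Finally, $2E\{1-\cos(\Omega_1-\Omega_2)\}=\|\Delta\sqrt Q\|_2^2\le C/n^2$. ∎

**Proof of Theorem 2.**

Use the components in (3.1). They belong to $\mathcal F$ for small $c_0$, and

$$a/M\le Cc_0\max(n^{-l},\sigma/n). \tag{5.9}$$

*The alternatives.* Choose a smooth $\psi$ supported in $(-1/2,1/2)$, with $\int\psi=0$ and $\psi(0)=1$. Put

$$\lambda=n^{-1}\big\lceil n(\kappa^2/n)^{1/(2l+1)}\big\rceil .$$

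Since $\kappa\ge n^{1-l}$, we have $n\lambda\to\infty$ and $\lambda\asymp(\kappa^2/n)^{1/(2l+1)}$. For independent fair bits $\omega_k\in\{0,1\}$, define

$$g(y)=c_1\lambda^l\sum_k\omega_k\,\psi\{(y-x)/\lambda-k\}.$$

The sum runs over the integers $k$ for which $x+\lambda[k-\frac12,k+\frac12]\subset(0,1)$. Their number is $D\asymp1/\lambda\ge cn^{1/(2l+1)}$.

Let $\theta_i$ be $g(i/n)/a$ rounded toward zero to a multiple of $1/M$. There are two cases.

- If $\sigma\le n^{1-l}$, take $f_1(y)=g(y)+\sum_i\{a\theta_i-g(i/n)\}\psi(ny-i)$. Then $f_1(i/n)=a\theta_i$.
- If $\sigma>n^{1-l}$, take $f_1=g$. Replacing $f_1(i/n)$ by $a\theta_i$ changes the law of the data by at most $\sqrt n\,a/(M\sigma)=o(1)$ in total variation.

In both cases (5.9) gives $f_1\in\mathcal F$ for small $c_0,c_1$, and $f_1(x)=c_1\lambda^l\{\omega_0+o(1)\}$. Fix $c_0$. Since independent noise cannot help a test, it suffices to bound below the error of every test for $\omega_0$ based on $\theta+V+W$.

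*The information bound.* Replace $W$ by an independent $\tilde W$ with the law $\tilde P$ of Proposition 1, where $\epsilon<1/(2l+1)$. This changes error probabilities by $o(1)$. Write $\theta+V=N+U$, with $N\in\mathbb Z^n$ and $U\in[0,1)^n$. The observation is equivalent to $(U,N+\tilde W)$, and its mutual information with $\omega$ is at most

$$I(\omega;U)+I(N;N+\tilde W).$$

By Proposition 2 and translation invariance of the uniform law, $I(\omega;U)\le C\log n$.

We have $|N_i|\le\tau n$ for a deterministic $\tau\to0$ with $n\tau^2\le Cc_1^2D+o(1)$. Put

$$\mu'=(1-\tau^2)\mu+\tau^2\operatorname{Unif}\{-n,\dots,7n\}.$$

Since $\mu\le1/n$ and $|\Delta^2\mu|\le4/n^3$, inequality (5.5) gives $|\Delta\sqrt\mu|\le Cn^{-3/2}$. For integers $|z|\le\tau n$, it follows that

$$|\mu(y-z)-\mu'(y)|\le C\tau n^{-1/2}\sqrt{\mu'(y)} .$$

Thus $\chi^2(\mu+z\,\|\,\mu')\le C\tau^2$.

The variational formula for relative entropy gives, for any three laws,

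$$\operatorname{KL}(P_1\|P_3)\le2\operatorname{KL}(P_1\|P_2)+\log\{1+\chi^2(P_2\|P_3)\}.$$

Taking $P_2=\mu^{\otimes n}+z$, with $z$ ranging over the values of $N$, yields

$$I(N;N+\tilde W)\le\max_z\operatorname{KL}(\tilde P+z\,\|\,\mu'^{\otimes n})\le Cn^\epsilon+Cn\tau^2 .$$

For small $c_1$, the total information is therefore at most $D/10$. The bits are independent, so the information about at least one of them is at most $1/10$. By Fano's inequality, every test for that bit errs with probability at least $1/4$.

With $W$ restored, the error is at least $1/4-o(1)$. The vector $W+V$ is exchangeable, and the bumps are translates by whole numbers of rows. Hence all bits have the same Bayes error, and the bound holds for $\omega_0$. It follows that $R_n(x)\ge c\lambda^{2l}$. ∎

**Proof of Theorem 3.**

Fix a small $\vartheta>0$, and put

$$N=\lfloor\vartheta\sqrt n\rfloor,\qquad u=\lfloor N^7/(2n^3)\rfloor,\qquad z_i=u\,i(2i-n)(i-n).$$

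Then $z_n=0$, $z_{n-i}=-z_i$ and $|z_i|<N^7$. Expand $|z_i|$ in base $N$ and restore the sign. This gives $z=\sum_{j=0}^6N^jv^{(j)}$. Each $v^{(j)}$ satisfies the conditions of Proposition 3 and has $\|v^{(j)}\|_2\le\vartheta n$.

Put $a=c_0/(nN^6)$ with $c_0$ small. For each $j=0,\dots,6$, let $576$ components be centered linear functions of slope $anN^j$. This uses $4032$ of the components $f_2,\dots,f_p$. Set the others to zero. Compare

$$f_1=0\qquad\text{and}\qquad f_1(y)=aun^3\,y(2y-1)(y-1).$$

Both belong to $\mathcal F$, since $aun^3\asymp n^{-1/2}$ and the cubic integrates to zero.

The second choice adds $az$ to the data. This is the same as shifting the $j$th sum of permutations by $v^{(j)}$ for each $j$. By Proposition 3, the two data laws are at total variation distance at most $C\vartheta\le1/2$. The two values of $f_1(x)$ differ by at least $cn^{-1/2}$. The two-point bound gives $R_n(x)\ge c/n$. ∎

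**Proof of Corollary 1.**

Part (i) follows from Theorem 1 with $\epsilon=1$ and from Theorem 3.

In part (ii), $p\ge8$ and $\kappa=1$, so Theorem 2 gives the lower bound. The upper bound is the rate of Baek and Wehrly. To obtain it uniformly on $[0,1]$, use (2.2) with $\tilde f=0$ and $S\asymp n^{2l/(2l+1)}$. The bias is $O\{(S/n)^l+1/n\}$ and the variance is $O(1/S)$.

Summing the component estimators gives the upper bounds for $m$. Conversely, suppose that $\hat m=\sum_j\hat f_j$ has MSE at most $R$ at every point. Subtracting its integral over the first coordinate gives $\hat f_1-\int\hat f_1$. This is a marginal estimator of $f_1$ with MSE at most $4R$, so the lower bounds carry over. ∎

## REFERENCES

(1) Baek, J. and Wehrly, T. E. (1996), Kernel Regression Estimation for Permutation Fixed Design Additive Models, *Journal of the Korean Statistical Society*, **25**, No. 4.

(2) Bhaumik, R., Guo, C., Guo, X. and Jha, A. (2026), Indistinguishability of Sum of Permutations: A Fourier Analytic Route to Classical and Quantum Security, arXiv:2609.35421.

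(3) Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2014), Fisher Information and the Central Limit Theorem, *Probability Theory and Related Fields*, **159**, 1-59.

(4) Dai, W., Hoang, V. T. and Tessaro, S. (2017), Information-Theoretic Indistinguishability via the Chi-Squared Method, in *Advances in Cryptology, CRYPTO 2017*, Springer.

(5) Durot, C. and Mukherjee, D. (2024), Minimax Optimal Rates of Convergence in the Shuffled Regression, Unlinked Regression, and Deconvolution under Vanishing Noise, arXiv:2404.09306.

(6) Eberhard, S. (2017), More on Additive Triples of Bijections, arXiv:1704.02407.

(7) Eberhard, S., Manners, F. and Mrazović, R. (2019), Additive Triples of Bijections, or the Toroidal Semiqueens Problem, *Journal of the European Mathematical Society*, **21**, 441-463.

(8) Filmus, Y., Hatami, H., Keller, N. and Lifshitz, N. (2016), On the Sum of the $L_1$ Influences of Bounded Functions, *Israel Journal of Mathematics*, **214**, 167-192.

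(9) Glaeser, G. (1963), Racine Carrée d'une Fonction Différentiable, *Annales de l'Institut Fourier*, **13**, 203-210.

(10) Han, Y. and Niles-Weed, J. (2024), Approximate Independence of Permutation Mixtures, arXiv:2408.09341.

(11) Iwata, T. (2006), New Blockcipher Modes of Operation with Beyond the Birthday Bound Security, in *Fast Software Encryption 2006*, Springer.

(12) Mammen, E., Linton, O. and Nielsen, J. (1999), The Existence and Asymptotic Properties of a Backfitting Projection Algorithm under Weak Conditions, *The Annals of Statistics*, **27**, 1443-1490.

(13) McKay, M. D., Beckman, R. J. and Conover, W. J. (1979), A Comparison of Three Methods for Selecting Values of Input Variables in the Analysis of Output from a Computer Code, *Technometrics*, **21**, 239-245.

(14) Stone, C. J. (1985), Additive Regression and Other Nonparametric Models, *The Annals of Statistics*, **13**, 689-705.

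(15) Yatracos, Y. G. (1985), Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy, *The Annals of Statistics*, **13**, 768-774.

(16) Zacharovas, V. and Hwang, H.-K. (2010), A Charlier-Parseval Approach to Poisson Approximation and Its Applications, *Lithuanian Mathematical Journal*, **50**, 88-119. Theorem numbering follows arXiv:0810.4756.
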